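# Sharp Thresholds for the Super-Robustness of $L^p$ Estimation, when $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** No equivariant estimator survives a majority of arbitrary outliers [1]. Gao [2] observed that $L^p$ estimation with $p<1$ can still be exact when the outliers are spread out. For translation with $M$ evenly spaced outlier distances, about $pM$ good observations suffice.

This paper determines how many good observations are needed. When the error directions are arbitrary, Gao's constant is replaced by the best possible one. For random error lengths, the exact threshold is found for translation, Euclidean and affine transforms alike.

The main result is that, for outputs of dimension $d\ge2$, randomness in the directions changes the order of the threshold. Let the transformation have $k$ linear parameters, and let the good inputs be representative of the others. Let the joint law of the directions have relative entropy $H$ with respect to the uniform law. Then order
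$$\Big(\frac{k+H}{d}\Big)^{1-p/2}M^{p/2}$$
good observations give exact recovery, whatever the error lengths are. Lower bounds of the same order are proved. For $d=1$ the exponent $p/2$ can fail, and for uniform errors it is replaced by $(1-p)/(3-2p)$ when $p<1/2$.

## 1. The Estimation Problem

An unknown transformation $T_b$, taken from a class $\mathcal T$, sends inputs to outputs in $\mathbb R^d$. We are given $n$ good observations and $M$ outliers, without labels:
$$O'_j=T_b(I'_j)\quad(1\le j\le n),\qquad O_i=T_b(I_i)+r_iu_i\quad(1\le i\le M).$$
For $0<p<1$, the $L^p$ estimator minimizes over $\mathcal T$ the quantity
$$D_T=\sum_j|O'_j-T(I'_j)|^p+\sum_i|O_i-T(I_i)|^p,$$
where $|\cdot|$ is the Euclidean norm. We use the following terms.

**Lengths and directions** The numbers $r_i>0$ and the unit vectors $u_i$.

**Number of parameters** The dimension $k\ge1$ of a linear space $V$ of maps that contains every $T-T_b$. We can take $k=d$ for translation, $k=1$ for scaling, and $k=d(d+1)$ for any class of affine maps of $\mathbb R^d$.

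**Exactness and failure** The estimator is *exact* if $T_b$ is the unique minimizer. It *fails* if $D_T<D_{T_b}$ for some $T\in\mathcal T$. Exactness with $n<M$ is what [2] calls strict super robustness.

The closest earlier result is inequality (34) of [2]. Put $r_0=0$, and suppose that $s\le r_i-r_{i-1}\le Rs$ with $s>0$ and $R^p<2$. It states that the translation estimator is exact if
$$n>p\Big(\frac{1-p^2}{2-R^p}\Big)^{(1-p)/p}\frac{r_M}{s}+1+R^p. \tag{1}$$
General random lengths are treated there for small $p$, and only a bounded error is claimed for Euclidean transforms. The sequel [3] treats location for a given $p<1$, and a given experiment as $p\to0$. For real regression with errors of fixed support and signs, Wang, Xu and Tang [4] found the $L^p$ threshold to be an outlier fraction of $2/3$. Lerman and Zhang [5] showed that $L^p$ subspace fitting tolerates any fixed fraction of spherically symmetric outliers.

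Guarantees for a vanishing fraction of good observations, with $n$ of order at least $\sqrt M$, are known for $L^1$ rotation search [6], Gram-matrix registration [7] and Huber regression [8]. Those papers use other outlier models, and they provide algorithms. Here we study the global $L^p$ minimizer and make no claim about the cost of computing it. Our lower bounds also concern this estimator only. Unrestricted estimators can use fewer noiseless observations [9]. A contrast between $d=1$ and $d\ge2$ appears in [10], for a different estimator of a Gaussian mean.

Our thresholds are as follows.

| Outliers | Transformations | Threshold for $n$ | Theorem |
|---|---|---|---|
| Spaced lengths, any directions | Translation | $\kappa(p,R)\,r_M/s$ | 1 |
| Random lengths, any directions | Translation, Euclidean, affine | $\kappa_p(F)\,M$ | 2 |
| Any lengths, directions of entropy $H$, $d\ge2$ | $k$ parameters | order $((k+H)/d)^{1-p/2}M^{p/2}$ | 3, 4 |
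| Any lengths, uniform directions, $d\ge2$ | Rotation, Euclidean, affine | order $d^{1-p/2}M^{p/2}$ | 5 |
| Uniform errors, $d=1$, $p\ne1/2$ | Translation | order $M^{\max\{p/2,\,(1-p)/(3-2p)\}}$ | 6 |

For $v=T-T_b$, write $w=(v(I_i))_{i\le M}$ and $\|w\|^2=\sum_i|w_i|^2$. As $v$ ranges over $V$, these vectors form a linear space $W$ of dimension at most $k$. We have
$$D_T-D_{T_b}=\sum_j|v(I'_j)|^p-G(w),\qquad G(w)=\sum_i\big(r_i^p-|r_iu_i-w_i|^p\big). \tag{2}$$
We call the first sum the *cost* and $G$ the *gain*.

Throughout, $c$ and $C$ are positive absolute constants, and $C_p$ is a constant depending only on $p$ with $C_p\le(p(1-p))^{-C}$. Their values may change from line to line. Each theorem is stated at the end of its proof.

## 2. Sharp Threshold on Translation

Let $g(x)=x^p-|x-1|^p$. On $[0,1]$ this function increases from $-1$ to $1$ and vanishes at $1/2$. On $[1,\infty)$ it decreases to $0$.

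By the triangle inequality, a shift of length $t$ gains at most $t^p\sum_i g(r_i/t)$. Equality holds when every $u_i$ points along the shift. The cost is $nt^p$. So the estimator is exact for all directions if and only if
$$n>\Gamma:=\max_{t>0}\sum_i g(r_i/t). \tag{3}$$
The sufficiency of this condition is the starting point of [2].

Suppose that $s\le r_i-r_{i-1}\le Rs$. The sum in (3) decreases for $t\ge r_M$, so we may take $y=r_M/t\ge1$. The points $x_i=r_i/t$ have gaps between $\sigma=s/t$ and $R\sigma$. Fix a level $\lambda\in(0,1)$.

- The set $\{g>\lambda\}\cap[0,y]$ is an interval. If its length is $\ell$, it contains at most $\ell/\sigma+1$ of the points $x_1,\dots,x_M$.
- The set $\{g<-\lambda\}$ is an interval $[0,\ell')$ with $\ell'<1/2$. It contains at least $\ell'/(R\sigma)-1$ of these points.

Integrating over $\lambda$ gives
$$\sum_i g(x_i)\le2+\frac1\sigma\Big(\int_{1/2}^y g-\frac1R\int_0^{1/2}|g|\Big). \tag{4}$$
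Here $1/\sigma=r_M/(sy)$ and $\int_0^{1/2}|g|=\int_{1/2}^1g=(1-2^{-p})/(p+1)$. Hence $\Gamma\le2+\kappa(p,R)\,r_M/s$, where
$$\kappa(p,R)=\max_{y\ge1}\frac{y^{p+1}-(y-1)^{p+1}-b}{(p+1)y},\qquad b=1-\Big(1-\frac1R\Big)(1-2^{-p}).$$

To see that this constant is attained, fix a maximizing $y$. Use gaps $Rs$ up to length $t/2$, and then gaps $s$ up to length $yt$. As $t\to\infty$, the Riemann sums converge to the integrals in (4). So $\Gamma=(\kappa(p,R)+o(1))\,r_M/s$.

To compare with (1), use $y^{p+1}-(y-1)^{p+1}<(p+1)y^p$. This gives
$$\kappa(p,R)<\max_{y>0}\Big(y^{p-1}-\frac b{(p+1)y}\Big)=p\Big(\frac{1-p^2}{b}\Big)^{(1-p)/p}.$$
Moreover $b\ge2^{-p}$, and $1-b\le p\ln R\le R^p-1$, so that $b\ge2-R^p$.

**Theorem 1.** *Let $s>0$ and $R\ge1$, and suppose that $s\le r_i-r_{i-1}\le Rs$ for all $i$. The translation estimator is exact for all directions if*
$$n>\kappa(p,R)\,r_M/s+2.$$
*The constant $\kappa(p,R)$ is best possible. It is less than $p\,2^{1-p}$ for every $R$, and less than the constant in (1) whenever $R^p<2$.*

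For example, $\kappa(1/2,1)\approx0.304$, whereas (1) gives $0.375$.

## 3. Sharp Threshold on General Transforms with Random Lengths

Let all inputs be independent copies of $I$, with $0<\mathbb E|v(I)|^p<\infty$ for each nonzero $v\in V$. Let the lengths be independent copies of a variable $r$ with law $F$, independent of the inputs. The directions may be chosen with full knowledge of the inputs and lengths. Put
$$\kappa_p(F)=\sup_{t>0}\mathbb E\,g(r/t)\ge0.$$

We use the uniform law of large numbers [11]. If a function is continuous in a parameter ranging over a compact set, and has an integrable envelope, then its sample means converge almost surely and uniformly to its expectation. That expectation is continuous in the parameter.

For $v$ on the unit sphere of any norm on $V$, define
$$h_{t,v}(r,I)=t^{-p}\Big(r^p-\big|r-t|v(I)|\big|^p\Big).$$
Since $p<1$, this extends continuously to $t\in[0,\infty]$, with values $0$ at $t=0$ and $-|v(I)|^p$ at $t=\infty$. Also $|h_{t,v}|\le|v(I)|^p$, which has an integrable envelope because $V$ is finite-dimensional.

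The gain of $tv$ is at most $t^p\sum_i h_{t,v}(r_i,I_i)$. Conditioning on $I$ gives $\mathbb Eh_{t,v}\le\kappa_p(F)\,\mathbb E|v(I)|^p$. So, if $n/M\to\nu>0$, then almost surely
$$\frac{D_{T_b+tv}-D_{T_b}}{Mt^p}\ge(\nu-\kappa_p(F))\,\mathbb E|v(I)|^p-o(1),$$
uniformly in $t$, $v$ and the directions. By compactness, $\mathbb E|v(I)|^p$ is bounded away from zero.

Conversely, let $\nu<\kappa_p(F)$, and choose $t$ with $\mathbb Eg(r/t)>\nu$. If all directions are equal, the shift of length $t$ along them eventually gains more than it costs.

Finally, $\mathbb Eg(r/t)$ is continuous on $[0,\infty]$, with end values $0$ and $-1$. Since $g(x)<1$ for $x\ne1$, its maximum is below $1$ unless $r$ is constant.

**Theorem 2.** *In this model, let $M\to\infty$ and $n/M\to\nu$.*

*(a) If $\nu>\kappa_p(F)$, then almost surely, for all large $M$, the estimator is exact for all directions.*

*(b) If $\nu<\kappa_p(F)$ and $\mathcal T$ contains the translates of $T_b$, then almost surely, for all large $M$, it fails for some directions.*

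*(c) $\kappa_p(F)<1$ unless $F$ is a point mass.*

So Euclidean and affine estimation are strictly super robust for every $p<1$ and every nonconstant random length. Their threshold is the same as that of translation.

## 4. Super Robustness with Random Directions

Let $d\ge2$. The inputs and lengths are now fixed and arbitrary. Until Section 4.4, the directions are independent and uniform on the sphere. We will bound the gain on all of $W$ at once.

Two standard facts are used [12, Theorems 5.1.4 and 8.1.6, Proposition 2.6.1].

**Concentration** If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $f$ is $\lambda$-Lipschitz, then the sub-Gaussian norm satisfies $\|f(u)-\mathbb Ef(u)\|_{\psi_2}\le C\lambda/\sqrt d$. For independent centered variables, $\|\sum Y_i\|_{\psi_2}^2\le C\sum\|Y_i\|_{\psi_2}^2$.

**Dudley's inequality** Let $X$ be a continuous centered process on a compact metric space $(B,\rho)$ with covering numbers $\mathcal N(\epsilon)$. Suppose that $\|X(z)-X(z')\|_{\psi_2}\le K\rho(z,z')$. Then, with probability at least $1-2e^{-x}$,
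$$\sup_{z,z'}|X(z)-X(z')|\le CK\Big(\int_0^\infty\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+\sqrt x\,\operatorname{diam}B\Big).$$

### 4.1 One outlier

Although $|x|^p$ is concave along rays, it is subharmonic when $d\ge2$. So an outlier with a uniform direction opposes every displacement on average. We quantify this with
$$\omega(s)=\min(s^2,s^p).$$
For $\eta>0$, differentiation gives
$$\Delta(|x|^2+\eta)^{p/2}\ge p(d+p-2)(|x|^2+\eta)^{p/2-1}.$$
If $|z|=s$, then $\mathbb E|u-z|^p$ equals the mean of $|x|^p$ over a sphere of radius $s$ centered at a unit vector. The derivative in $s$ of a spherical mean is $s/d$ times the mean of the Laplacian over the ball. On this ball $|x|\le1+s$, and $(d+p-2)/d\ge p/2$. Integrating and letting $\eta\to0$, we obtain
$$\mathbb E|u-z|^p-1\ge\frac{p^2}2\int_0^s t(1+t)^{p-2}dt\ge\frac{p^2}8\int_0^s\min(t,t^{p-1})\,dt\ge\frac{p^2}{16}\omega(s). \tag{5}$$

Next we remove the cusp at the origin. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put
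$$\varepsilon=p^2/64,\qquad \varphi(x)=|x|^p\chi(|x|/\varepsilon).$$
Then $\varphi(x)\le|x|^p$, and $\varphi=1$ on the unit sphere. The gradient of $\varphi$ and the operator norm of its Hessian are at most $C\varepsilon^{-2}\le C_p$.

The difference $|u-z|^p-\varphi(u-z)$ is at most $1$, and it vanishes unless $|u-z|<\varepsilon$. That event requires $|z|>1/2$, so that $\omega(|z|)>1/4$. It also requires the angle between $u$ and $z$ to be below $\arcsin\varepsilon\le\pi\varepsilon/2$. The density of this angle is nondecreasing on $[0,\pi/2]$, an interval of mass $1/2$. So the event has probability at most $\varepsilon/2=p^2/128$. Together with (5), this gives
$$\mathbb E\varphi(u-z)\ge1+a\,\omega(|z|),\qquad a=p^2/32. \tag{6}$$

### 4.2 Case $1\le r_i<2$

Put $z_i=w_i/r_i$. The vectors $z$ form a linear space $Z$ of dimension at most $k$. Define
$$\rho(z)^2=\sum_i\omega(|z_i|),\qquad X(z)=\sum_i r_i^p\big(\mathbb E\varphi(u_i-z_i)-\varphi(u_i-z_i)\big).$$
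Then $X(0)=0$ and $\rho(z)\le\|w\|$. By (6),
$$G(w)\le X(z)-a\rho(z)^2. \tag{7}$$

The function $\sqrt\omega$ is increasing and concave, and vanishes at $0$. It is therefore subadditive, so $\rho(z-z')$ is a metric. Also $\rho(\lambda z)\le\lambda^{p/2}\rho(z)$ for $0\le\lambda\le1$.

Write $B(h)=\{z\in Z:\rho(z)\le h\}$, a compact neighborhood of $0$ in $Z$. For $0<\theta\le1$,
$$B(\theta h/2)\supseteq(\theta/3)^{2/p}B(3h/2).$$
If points of $B(h)$ are more than $\theta h$ apart, the balls of radius $\theta h/2$ around them are disjoint and lie in $B(3h/2)$. Comparing volumes in $Z$ shows that $B(h)$ is covered by at most $(3/\theta)^{2k/p}$ balls of radius $\theta h$.

The map $u\mapsto\varphi(u-z_i)-\varphi(u-z_i')$ has Lipschitz constant at most
$$C_p\min(|z_i-z_i'|,1)\le C_p\sqrt{\omega(|z_i-z_i'|)}.$$
By concentration, $\|X(z)-X(z')\|_{\psi_2}\le C_p\,\rho(z-z')/\sqrt d$. Dudley's inequality now gives, with probability at least $1-e^{-x}$,
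$$\sup_{B(h)}X\le C_p\,h\sqrt{(k+x)/d}. \tag{8}$$

We combine the radii by the peeling device [13]. Fix $L\ge0$ and put $m=(k+L)/d$. For each $l\in\mathbb Z$, apply (8) with $h=2^l\sqrt m$ and $x=L+|l|+1$. The exceptional probabilities sum to less than $e^{-L}$, and $(k+x)/d\le m(2+|l|)$.

For $z\neq0$, let $y=\rho(z)/\sqrt m$, and choose $l$ with $2^{l-1}<y\le2^l$. Then (7) and (8) give
$$G(w)\le m\Big(C_p\,y\sqrt{3+|\log_2y|}-ay^2\Big).$$
Put $q=(1+p)/2$. For $y\le1$ the bracket is at most $C_py^q$. For $y\ge1$ it is at most $C_py^{3/2}-ay^2$, which is bounded by a constant $C_p$. So, with probability at least $1-e^{-L}$,
$$G(w)\le C_p\,m\min\big\{1,(\|w\|/\sqrt m)^q\big\}\qquad\text{for all }w\in W. \tag{9}$$

### 4.3 Case of arbitrary lengths

Divide the outliers into the classes $\{i:2^j\le r_i<2^{j+1}\}$, $j\in\mathbb Z$. Let $G_j$ be the gain from class $j$, and let $P_j$ be the projection onto its coordinates.

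There may be $M$ nonempty classes, so a plain union bound would lose a logarithm. We weight the classes instead. Let $\lambda_j\le1$ be the squared operator norm of $P_j$ restricted to $W$. For an orthonormal basis $(f_l)$ of $W$,
$$\sum_j\lambda_j\le\sum_j\sum_l\|P_jf_l\|^2\le k.$$
Classes with $\lambda_j=0$ have no gain and are discarded.

Rescale class $j$ by $2^{-j}$, and apply (9) to it with $L_j=L+\ln(k/\lambda_j)$ in place of $L$. The exceptional probabilities sum to at most $e^{-L}$. The corresponding parameter $m_j$ satisfies
$$m_j=(k+L_j)/d\le m\big(2+\ln(1/\lambda_j)\big).$$

Let $\theta$ be either $p/2$ or $q$. Then $\min(1,x^q)\le x^\theta$ for $x\ge0$, and $\lambda^{\theta/2}(2+\ln(1/\lambda))\le C_p$ for $0<\lambda\le1$. For $w\ne0$, put $\tau=\|w\|/\sqrt m$. We obtain
$$G_j(w)\le C_p\,2^{j(p-\theta)}m_j^{1-\theta/2}\lambda_j^{\theta/2}\|w\|^\theta\le C_p\,m\tau^p(2^j/\tau)^{p-\theta}.$$
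Take $\theta=p/2$ when $2^j\le\tau$, and $\theta=q$ otherwise. The two geometric series have ratios $2^{-p/2}$ and $2^{-(1-p)/2}$, so $G(w)\le C_pm\tau^p$.

**Gain inequality.** *For any lengths and any $L\ge0$, with probability at least $1-e^{-L}$,*
$$G(w)\le C_p\Big(\frac{k+L}d\Big)^{1-p/2}\|w\|^p\qquad\text{for all }w\in W. \tag{10}$$

The coefficient does not depend on $M$, the lengths or the inputs.

### 4.4 Biased and dependent directions

Let $P$ be the uniform product law of $(u_1,\dots,u_M)$, and let $Q$ be their actual joint law. Let $E$ be the event that (10) is violated, so that $P(E)\le e^{-L}$.

If $dQ/dP\le e^H$, then $Q(E)\le e^{H-L}$. If only $\mathrm{KL}(Q\|P)\le H$ is known, the data processing inequality for the indicator of $E$ gives $H\ge LQ(E)-\ln2$.

Some link between the good inputs and the outlier inputs is needed, since otherwise the good observations may say nothing about $T_b$. We assume that, for some $\gamma>0$ and every $v=T-T_b\ne0$, the cost is positive and
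$$\frac1n\sum_j|v(I'_j)|^p\ge\gamma\Big(\frac1M\sum_i|v(I_i)|^2\Big)^{p/2}. \tag{11}$$
For translation this always holds, with $\gamma=1$. Section 6 verifies it for affine maps with Gaussian inputs.

Under condition (12) below, (10) and (11) show that the gain is at most half the cost. By (2), the estimator is then exact.

If the good outputs also carry errors $\eta_j$, we use $|\eta-x|^p-|\eta|^p\ge|x|^p-2|\eta|^p$. This gives
$$D_T-D_{T_b}\ge\tfrac12\sum_j|v(I'_j)|^p-2\sum_j|\eta_j|^p.$$

**Theorem 3 (main theorem).** *Let $d\ge2$ and $0<p,\delta<1$. Let the lengths be arbitrary, and let the inputs satisfy assumption (11). Put $L=H+\ln(1/\delta)$ if $dQ/dP\le e^H$, or $L=(H+1)/\delta$ if $\mathrm{KL}(Q\|P)\le H$. If*
$$n\ge\frac{C_p}{\gamma}\Big(\frac{k+L}{d}\Big)^{1-p/2}M^{p/2}, \tag{12}$$
*then the estimator is exact with probability at least $1-\delta$.*

*On the same event, if the good outputs are perturbed by arbitrary $\eta_j$, every $T\in\mathcal T$ with $D_T\le D_{T_b}$ satisfies*
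$$\sum_j|T(I'_j)-T_b(I'_j)|^p\le4\sum_j|\eta_j|^p.$$

At a fixed confidence level, three consequences for translation are worth noting.

- With uniform directions, order $M^{p/2}$ good observations suffice, uniformly in $d\ge2$.
- Any joint law of directions with $H=o(dM)$ allows a vanishing fraction of good observations.
- With uniform directions and $p=1/\ln M$, a power of $\ln M$ suffices, because $C_p$ is polynomially bounded.

## 5. Optimality of the Order

Take all lengths equal to $1$, and write $u=(u_1,\dots,u_M)$. Concavity of $x^{p/2}$ gives
$$|u_i-w_i|^p\le1+\tfrac p2\big(|w_i|^2-2\langle u_i,w_i\rangle\big),$$
so that
$$G(w)\ge p\langle u,w\rangle-\tfrac p2\|w\|^2. \tag{13}$$

### 5.1 Uniform directions

Let $\mathcal T=T_b+V$ and $\dim W=k$. Suppose that (11) holds with the inequality reversed and with a constant $\gamma'$.

Let $w$ be the orthogonal projection of $u$ onto $W$. By (13), it gains at least $\frac p2\|w\|^2$. It costs at most $\gamma'nM^{-p/2}\|w\|^p$. So the estimator fails if
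$$\gamma'n<\tfrac p2\|w\|^{2-p}M^{p/2}. \tag{14}$$

For $x\in\mathbb R^d$ we have $\mathbb E\langle u_i,x\rangle^2=|x|^2/d$ and $\mathbb E\langle u_i,x\rangle^4\le3|x|^4/d^2$. By independence and symmetry, each unit vector $f\in W$ satisfies $\mathbb E\langle u,f\rangle^2=1/d$ and $\mathbb E\langle u,f\rangle^4\le3/d^2$. Summing over an orthonormal basis, with Minkowski's inequality for the fourth moment, gives
$$\mathbb E\|w\|^2=k/d,\qquad \mathbb E\|w\|^4\le3(k/d)^2.$$
By the Paley–Zygmund inequality, $\|w\|^2\ge k/(2d)$ with probability at least $1/12$.

### 5.2 Directions of relative entropy $H$

Consider translation, for which $\gamma'=1$ and $\|w\|^2=|S|^2/M$ with $S=\sum_i u_i$. Let $H\le dM/2$ and $t=\sqrt{2H/M}\le\sqrt d$. Let $u_i$ be the direction of $\xi^{(i)}+te_1$, where the $\xi^{(i)}$ are independent standard Gaussian vectors. By data processing, $\mathrm{KL}(Q\|P)\le Mt^2/2=H$.

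Write $\xi=(\xi_1,\xi')$. For $0\le t\le\sqrt d$,
$$\frac{d}{dt}\,\mathbb E\frac{\xi_1+t}{|\xi+te_1|}=\mathbb E\frac{|\xi'|^2}{|\xi+te_1|^3}\ge\frac c{\sqrt d}.$$
For the last step, restrict to the event $|\xi_1|\le1$, $(d-1)/2\le|\xi'|^2\le2(d-1)$, whose probability is at least $c$. Hence $|\mathbb ES|^2\ge cMH/d$, while $\mathbb E|S-\mathbb ES|^2\le M$.

If $H\ge Cd$, Chebyshev's inequality gives $\|w\|^2\ge cH/d$ with probability at least $3/4$, and (14) applies. If $H<Cd$, we use uniform directions and Section 5.1.

**Theorem 4.** *With unit lengths, the estimator fails with probability at least $1/12$ in each of the following cases.*

*(a) In the setting of Section 5.1, when $\gamma'n<\frac p4(k/d)^{1-p/2}M^{p/2}$.*

*(b) For translation and any $0\le H\le dM/2$, under a suitable $Q$ with $\mathrm{KL}(Q\|P)\le H$, when $n<cp(1+H/d)^{1-p/2}M^{p/2}$.*

The proof also works at $p=1$. So in this same model the $L^1$ estimator needs order $\sqrt M$ good observations, and every $p<1$ improves on it by a power of $M$.

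## 6. Sharp Order on Rotation, Euclidean and Affine Transforms

Let $M\ge d\ge2$, and let the inputs be independent standard Gaussian vectors in $\mathbb R^d$. The lengths may depend on the inputs in any way. Given the inputs and lengths, the directions are independent and uniform.

Let $Y$ be the $M\times d$ matrix of outlier inputs. We use the Gaussian bound [12, Section 7.3]
$$\mathbb P\big(\|Y\|_{\rm op}>\sqrt M+\sqrt d+t\big)\le e^{-t^2/2}. \tag{15}$$

### 6.1 Exactness

We verify (11) by the small-ball method [14]. Write $\tilde I=(I,1)$. For every $a\in\mathbb R^{d+1}$,
$$\mathbb P(|\langle a,\tilde I\rangle|\ge|a|)\ge\mathbb P(N(0,1)\ge1)>0.15.$$
These events are unions of two half-spaces, so they form a class of VC dimension $O(d)$. The expected uniform deviation of their empirical frequencies is at most $C\sqrt{d/n}$ [12, Theorem 8.3.23]. Suppose that $n\ge Cd$. By the bounded differences inequality, with probability at least $1-e^{-cn}$, each of these events contains at least $n/8$ good inputs.

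Let $v(I)=A\tilde I$ with $A\ne0$, and let $a_l$ be the nonzero rows of $A$. By concavity,
$$|A\tilde I|^p\ge\|A\|_F^p\sum_l\frac{|a_l|^2}{\|A\|_F^2}\,\Big|\Big\langle\frac{a_l}{|a_l|},\tilde I\Big\rangle\Big|^p.$$
So the left side of (11) is at least $\|A\|_F^p/8$.

By (15), $\|Y\|_{\rm op}\le3\sqrt M$ with probability at least $1-e^{-M/2}$. Appending a column of ones adds at most $\sqrt M$ to this norm, so $\sum_i|A\tilde I_i|^2\le16M\|A\|_F^2$. Thus (11) holds with $\gamma=1/32$, and Theorem 3 applies with $k=d(d+1)$ and $H=0$. Since $M\ge d$, condition (12) with a large enough constant also ensures $n\ge Cd$.

### 6.2 Failure

Let the lengths be $1$, let $T_b$ be the identity, and let $\mathcal T$ contain all rotations. Put
$$S=\sum_iu_iI_i^{\mathsf T},\qquad B=\tfrac12(S-S^{\mathsf T}),\qquad A=\frac B{16M}.$$
Given the directions, $B$ is a centered Gaussian matrix with $\mathbb E\|B\|_F^2=M(d-1)/2$. The fourth moment argument of Section 5.1 gives $\|B\|_F^2\ge Md/8$ with probability at least $1/12$. By (15), $\|Y\|_{\rm op}\le4\sqrt M$ outside an event of probability at most $e^{-4}$. When both bounds hold,
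$$\|A\|_F^2\ge\frac d{2048M},\qquad\|S\|_F\le4M.$$

Since $A$ is skew-symmetric, $e^A$ is a rotation. Diagonalizing $A$ gives
$$\|e^A-\mathrm{Id}\|_F\le\|A\|_F,\qquad\|e^A-\mathrm{Id}-A\|_F\le\tfrac12\|A\|_F^2.$$
Also $\langle S,A\rangle=16M\|A\|_F^2$. By (13), this rotation gains at least
$$p(16M-2M-8M)\|A\|_F^2=6pM\|A\|_F^2.$$
Given the outliers, its expected cost is at most $n\|A\|_F^p$. So its cost is at most $2n\|A\|_F^p$ with conditional probability at least $1/2$. The estimator then fails if $n<3pM\|A\|_F^{2-p}$. These events together have probability at least $\frac12(\frac1{12}-e^{-4})>\frac1{40}$.

**Theorem 5.** *In this model, let $\mathcal T$ be any class of affine maps of $\mathbb R^d$. If*
$$n\ge C_p\Big(d+\frac{\ln(1/\delta)}d\Big)^{1-p/2}M^{p/2},$$
*then the estimator is exact with probability at least $1-\delta-e^{-cn}-e^{-M/2}$.*

*Conversely, suppose that $\mathcal T$ contains all rotations, $T_b$ is the identity and the lengths are $1$. If $n<\frac p{700}\,d^{1-p/2}M^{p/2}$, then the estimator fails with probability at least $1/40$.*

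## 7. Translation in Dimension One

Theorem 3 is false for $d=1$. If all errors are $\pm1$, the unit shift toward the more frequent sign gains at least $(1-2^{p-1})M$. So a linear number of good observations is needed.

For continuous errors the threshold can be sublinear, with a different exponent. Let the errors $e_i$ be independent and uniform on $[-1,1]$, and let $p\ne1/2$. In this section, constants may depend on $p$ in any way. Put
$$\alpha=\min(2,1+2p),\qquad h=M^{-1/(4-\alpha)},\qquad\beta=\max\Big\{\frac p2,\frac{1-p}{3-2p}\Big\}.$$
Then $Mh^\alpha=(Mh^2)^2$ and $Mh^{2-p}=M^\beta$. The exponent $1+2p$ is familiar from cusp estimation [15], and $h$ balances drift against fluctuation as in [16].

Write $f_t(e)=|e|^p-|e-t|^p$ and $\mu(t)=-\mathbb Ef_t$. The gain of the shift $t$ is $G(t)=X(t)-M\mu(t)$, with $X$ centered. The function $\mu$ is even, and for $t>0$,
$$\mu'(t)=\tfrac12\big((1+t)^p-|1-t|^p\big)>0.$$
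On $(-1,1)$ we have $\mu''\ge\mu''(0)=p$. So $\mu(t)\ge pt^2/2$ on $[-1,1]$, and $\mu(t)\sim pt^2/2$ at $0$.

The function $(|x|^p-|x-1|^p)^2$ is asymptotic to $p^2|x|^{2p-2}$ at infinity. Rescaling the variable of integration therefore gives
$$\mathbb E(f_t-f_{t'})^2\le C|t-t'|^\alpha\quad(|t|,|t'|\le2),\qquad \operatorname{Var}f_t\asymp|t|^\alpha\quad(t\to0).$$
Since $\alpha>1$, dyadic chaining gives, for $0<x\le2$,
$$\Big\|\sup_{|t|\le x}|X(t)|\Big\|_{L^2}\le C\sum_{l\ge0}\big(2^lM(2^{-l}x)^\alpha\big)^{1/2}\le C\sqrt{Mx^\alpha}.$$

Let $n=\lambda M^\beta$. Suppose that a shift with $2^{l-1}h<|t|\le\min(2^lh,1)$ gains at least its cost. Then $X(t)\ge cMh^2(\lambda2^{lp}+4^l)$. By Chebyshev's inequality, the probability that this happens for some $l$ is at most
$$C\sum_{l\in\mathbb Z}\frac{2^{l\alpha}}{(\lambda2^{lp}+4^l)^2}.$$
As $\lambda\to\infty$, this tends to $0$ by dominated convergence, because $2p<\alpha<4$.

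For $|t|\in[1,\infty]$, apply the uniform law of Section 3 to $|t|^{-p}f_t$, whose mean is strictly negative. With probability tending to one, all these shifts have negative gain.

For the converse, $G(h)/(Mh^2)$ has bounded mean and variance of order one. Its independent summands are bounded by $M^{-\beta}$. By the Berry–Esseen theorem, $G(h)\ge Mh^2=M^\beta h^p$ with probability bounded away from zero, for large $M$.

**Theorem 6.** *Let $d=1$ and $p\ne1/2$, and let the errors be independent and uniform on $[-1,1]$. As $M\to\infty$, the translation estimator is exact with probability tending to one if $n/M^\beta\to\infty$. It fails with probability bounded away from zero if $n<M^\beta$.*

## 8. Conclusions

When the error directions can be aligned, the linear rate of [2] is the correct one. Theorems 1 and 2 give its exact constant, and Theorem 2 extends exact recovery to Euclidean and affine transforms.

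When the directions are uniform and $d\ge2$, order $M^{p/2}$ good observations suffice for every choice of lengths, and this order is necessary for equal lengths. Bias and dependence raise the requirement only through their relative entropy. By choosing $p$ small, the exponent can be made as close to zero as desired. On the line this is not possible: for uniform errors and $p\ne1/2$, the exponent always exceeds $1/4$.

## 9. References

[1] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[2] Q. Gao, The robustness and super-robustness of $L^p$ estimation, when $p<1$, arXiv:1206.5057.

[3] Q. Gao, The preliminary results on super robustness, arXiv:1208.1810.

[4] M. Wang, W. Xu and A. Tang, The limits of error correction with $l_p$ decoding, arXiv:1006.0277.

[5] G. Lerman and T. Zhang, $l_p$-recovery of the most significant subspace among multiple subspaces with outliers, *Constr. Approx.* 40 (2014).

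[6] C. Orozco Bohorquez, Y. Khoo and L. Ying, Maximizing robustness of point-set registration by leveraging non-convexity, arXiv:2004.08772.

[7] R. Wu, Y. Khoo and W. Wang, Inlier recovery for robust registration via Gram-matrix overlap, arXiv:2605.14444.

[8] T. d'Orsi, G. Novikov and D. Steurer, Consistent regression when oblivious outliers overwhelm, arXiv:2009.14774.

[9] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty and A. Pensia, Information-computation tradeoffs for noiseless linear regression with oblivious contamination, arXiv:2510.10665.

[10] S. Compton and G. Valiant, Near-optimal mean estimation with unknown, heteroskedastic variances, arXiv:2312.02417.

[11] R. I. Jennrich, Asymptotic properties of non-linear least squares estimators, *Ann. Math. Statist.* 40 (1969).

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[13] S. van de Geer, *Empirical Processes in M-Estimation*, Cambridge University Press, 2000.

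[14] V. Koltchinskii and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, *Int. Math. Res. Not.* (2015).

[15] B. L. S. Prakasa Rao, Estimation of the location of the cusp of a continuous density, *Ann. Math. Statist.* 39 (1968).

[16] J. Kim and D. Pollard, Cube root asymptotics, *Ann. Statist.* 18 (1990).
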